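# Aspiration-based Perturbed Learning Automata Select Egalitarian Equilibria under Noisy Utility Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration-based perturbed learning automata (APLA) were proposed by Chasparis to steer independent reinforcement learners toward efficient Nash equilibria. We determine what these dynamics select. We compute the exact resistance of every one-step transition, for every aspiration factor and for noise that does not vanish. The resulting selection principle is egalitarian. In every two-player weakly acyclic game with strict equilibria, and in almost all many-player games with a pure equilibrium, play concentrates on the equilibria that maximize the utility of the worst-off player. This holds for the original aspiration factor when it is steep and the noise is smaller than the utility gaps. For an exponential factor it holds under any bounded noise that keeps measurements positive. That factor also attains the optimum of every identical-interest game and the optimal makespan on unrelated machines. The principle has a limit: in one three-player potential game, no aspiration factor selects the efficient equilibrium when trembles vanish first. If trembles and step size vanish together, however, the original scheme selects the efficient profile of every strict common-interest game, for any number of players.

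**Keywords:** equilibrium selection, learning automata, max-min fairness, noisy observations, stochastic stability, weakly acyclic games

## 1 Introduction

When an optimization problem is distributed among agents, reaching an equilibrium is only part of the task, because equilibria can differ greatly in quality. Learning automata suit such problems well. They store one probability vector, use only their own noisy rewards and need no coordination. Ordinary reinforcement, however, has no built-in preference for efficient equilibria.

Chasparis [1] gave each automaton one more number, an aspiration level, which scales its reinforcement. He studied convergence to Nash equilibria in weakly acyclic games and proposed an *aspiration action-functional* on improvement paths to identify the selected ones. Efficiency was derived there for symmetric $2\times2$ coordination games with vanishing noise. The general question is which equilibria aspiration selects, and when they are efficient.

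We answer this question, and the answer differs from the one proposed in [1]. Improvement paths have no resistance. Selection is decided by moves that lower the mover's utility, and aspiration makes such a move easier the poorer the mover is. An equilibrium is therefore only as stable as its worst-off player.

Section 2 describes the dynamics, and Section 3 discusses earlier work and our contributions. Section 4 introduces the classes of games. Section 5 reduces the dynamics to a finite Markov chain, whose resistances are computed in Section 6. Section 7 proves the main selection theorem. Section 8 examines its limits for three or more players, and Section 9 concludes. The longer proofs are in the appendices.

**Notation:**

- $e_a$ is the unit vector of action $a$, and $e_\alpha=(e_{\alpha_1},\dots,e_{\alpha_n})$.
- $\chi(s)=\int_0^1e^{s\theta}d\theta$, so $\chi(s)=(e^s-1)/s$ for $s\ne0$. Both $\chi$ and $\chi'$ are positive.
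- $J(s)=-\log(1-e^{-s})$ for $s>0$. It is decreasing, and
$$\int_0^\infty J(s)\,ds=\int_0^1\frac{\log(1/y)}{1-y}\,dy=\frac{\pi^2}{6}.$$

## 2 Aspiration-based Perturbed Learning Automata (APLA)

### 2.1 Algorithm

Each player $i\in\{1,\dots,n\}$ has a finite set $\mathcal A_i$ of at least two actions, and $\mathcal A=\prod_i\mathcal A_i$. When $\alpha\in\mathcal A$ is played, a measurement vector $\tilde u$ is drawn, independently of the past, from a law $m_\alpha$ on $[\underline u,\overline u]^n$, where $\underline u>0$. Its mean is the utility vector $u(\alpha)$. The noise may depend on the player and the profile, and it may be correlated across players.

**Algorithm 1 (APLA [1]).** Player $i$ stores a mixed strategy $x_i$ and an aspiration level $\rho_i\in[\underline u,\overline u]$. In each period she does the following.

1. *Action update.* With probability $1-\lambda$ she draws $\alpha_i$ from $x_i$. Otherwise she *trembles* and draws it uniformly. Players draw independently.
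2. *Evaluation.* She observes $\tilde u_i$.
3. *Strategy update.* $x_i^+=x_i+\epsilon\,\phi(\tilde u_i,\rho_i)\,(e_{\alpha_i}-x_i)$.
4. *Aspiration update.* $\rho_i^+=\rho_i+\epsilon\nu\,(\tilde u_i-\rho_i)$.

An *aspiration factor* is any continuous function $\phi:[\underline u,\overline u]^2\to(0,\infty)$. Its minimum and maximum are denoted $\underline\phi$ and $\overline\phi$. We always take $\epsilon\overline\phi\le1/2$ and $0<\epsilon\nu<1$. As in [1], aspirations are slow.

**Property 1.** $\nu=\nu(\epsilon)\to0$ as $\epsilon\downarrow0$.

### 2.2 Motivation for two aspiration factors

The *threshold factor* of [1] suppresses the reinforcement of disappointing outcomes:
$$\phi(w,\rho)=\begin{cases}w,&w\ge\rho,\\ \max\{h,\;w+\zeta(w-\rho)\},&w<\rho,\end{cases}\qquad 0<h<\underline u,\quad\zeta>0.\tag{1}$$
Let $d$ be the smallest positive difference between two utilities of the same player. We analyze (1) when one measurement suffices to reveal a loss.

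**Property 2 (used only for the threshold factor).** The measurements are $\tilde u_i=u_i(\alpha)+\upsilon_i$. The noise vectors are i.i.d. and independent of the players' randomizations. All $\upsilon_i$ have the same zero-mean law on $[-\overline\upsilon,\overline\upsilon]$, and $\zeta(d-\overline\upsilon)>\overline u$.

For general noise we introduce the *exponential factor*
$$\phi(w,\rho)=e^{-\kappa\rho}\,w,\qquad\kappa>0.\tag{2}$$
It is linear in the measurement, so noise does not bias the comparison of actions. Aspiration only sets the learning rate: a player who has been doing well learns slowly. This resembles the "win or learn fast" principle [19].

## 3 Related work and contributions

### 3.1 Related work

*Learning automata.* Stochastic stability of perturbed learning automata is studied in [3]. A version of APLA with fast aspirations was proposed for coordination games in [2]. The closest work is [1]. We use its algorithm and its order of limits. We do not use its transition estimates, which Theorem 1 corrects (see Remark 1).

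*Aspiration and mood-based learning.* Satisficing rules select efficient outcomes in certain $2\times2$ games [5] and coordination games [4]. Rules with internal moods maximize welfare over equilibria [6] or over all profiles [7]. They assume exact payoffs and an interdependence condition, which fails in the Stag Hunt of Section 8. Versions with random payoffs appear in [8, 9]. Other approaches use exploration phases [10] or communication [11]. APLA has no moods, phases or messages.

*Max-min selection.* State-dependent mistake rates can change the selected equilibrium [13], and max-min outcomes occur in early work on fixed-structure automata [14]. Yang and Wu [12] select max-min approximate equilibria in general games by letting the poorest player explore most. Their players know their own utility functions, observe all actions and run hypothesis tests in common epochs. Here the same weakest-link effect arises from reinforcement, with a uniform tremble rate and only noisy own payoffs.

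*Load balancing.* The equilibria selected by logit dynamics can exceed the optimal makespan by a factor $7/6$, even on identical machines [21].

*Methods.* Exponential test functions for absorption probabilities of learning models go back to Norman [15]. We also use the resolvent argument of [5, 4, 1], the graph formula of [16], the radius–coradius idea of [17] and exponential drift bounds as in [18].

### 3.2 Contributions

- **(C1)** We find the exact resistances of APLA for every game, aspiration factor and noise law in the model above (Theorem 1).
- **(C2)** We prove egalitarian selection (Theorem 2, the main result). It covers all two-player games and almost all many-player games with a pure equilibrium. With factor (2), it also covers all identical-interest and bottleneck congestion games.
- **(C3)** We identify the action-functional that governs factor (1) in every noiseless game when $h$ is small (Theorem 3).
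- **(C4)** We show that no aspiration factor is efficient in all three-player potential games when trembles vanish first (Theorem 4). With more frequent trembles, factor (1) is efficient in all strict common-interest games (Theorem 5).

## 4 Weakly Acyclic Games and the Egalitarian Set

A *move* $\alpha\to\alpha'$ changes the action of exactly one player $j$. It is *free* if $u_j(\alpha')\ge u_j(\alpha)$. Otherwise it is a *sacrifice*, and its *level* is $u_j(\alpha)$. A *sink* is a minimal nonempty set of profiles closed under free moves. Every profile leads to a sink by free moves.

A game is *weakly acyclic* if every profile leads to a pure Nash equilibrium by strictly improving moves. If in addition all pure equilibria are strict, the sinks are exactly these equilibria.

**Definition 1 (Egalitarian set).** The value of a sink $K$ is $v(K)=\min_{\alpha\in K}\min_iu_i(\alpha)$. Let $v^*$ be the largest value of a sink. The *egalitarian set* $\mathcal E$ is the union of the sinks of value $v^*$.

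**Definition 2 (Accessibility).** For $k\ge1$, a game is *$k$-accessible* if every profile has a path of moves to $\mathcal E$ with at most $k$ sacrifices, all at levels strictly below $v^*$.

We need two further classes of games.

A game is *generic* if no move leaves the mover's utility unchanged. It is *connected* if it has a pure equilibrium and every non-equilibrium profile has a best-response path to every pure equilibrium. Fix the number of actions per player and count generic ordinal games that have a pure equilibrium. The fraction of these that are connected tends to one as $n\to\infty$ [20].

In a *bottleneck congestion game* (cf. [23]), each action is a nonempty set of resources. Resource $e$ has a quality $w_e(S)>0$ that is nonincreasing in its nonempty set of users $S$. A player's utility is the smallest quality among her resources. Load balancing on unrelated machines is the case of singleton actions with $w_e(S)=1/\sum_{i\in S}p_{ie}$, where $p_{ie}>0$ is the processing time of job $i$ on machine $e$. There, $\min_iu_i$ is the reciprocal of the makespan.

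**Proposition 1.**

*(a) Every two-player game and every generic connected game is $1$-accessible.*

*(b) Every identical-interest game and every bottleneck congestion game is $n$-accessible. In these games, every profile in $\mathcal E$ maximizes $\min_iu_i$ over all of $\mathcal A$.*

*Proof.* (a) Follow free moves to a sink $K$. If $v(K)=v^*$, we are done. Otherwise move freely within $K$ to a profile $\alpha$ where some player $j$ has $u_j(\alpha)=v(K)<v^*$. Fix $\beta\in\mathcal E$.

With two players, let $j$ adopt $\beta_j$, and let her opponent then adopt a best reply to $\beta_j$. Only the first step can be a sacrifice. The resulting profile equals $\beta$ or is one free move from $\beta$, so it lies in $\mathcal E$.

In a generic connected game, the sinks are the pure equilibria, and these are strict. Any move of $j$ from $\alpha$ gives a non-equilibrium profile, from which free moves lead to $\beta$.

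(b) Put $m(\alpha)=\min_iu_i(\alpha)$. Free moves do not decrease $m$. This is clear for identical interests. In a bottleneck game, the resources of the mover's new action have quality at least her old utility, and no other resource gains a user. Hence $m$ is constant on each sink and $v^*=\max m$.

Fix a maximizer $\beta$ of $m$. If $m(\alpha)<v^*$, then some player $j$ has $u_j(\alpha)<v^*$ and $\alpha_j\ne\beta_j$. This too is clear for identical interests. In a bottleneck game, take a used resource of quality below $v^*$. By monotonicity, one of its users does not use it under $\beta$.

Move this player to $\beta_j$. The Hamming distance to $\beta$ decreases, as in the random-walk argument of [22]. After at most $n$ such moves we have $m=v^*$, and free moves then lead to $\mathcal E$. ∎

## 5 Stochastic Stability Background

The state $z=(x,\rho)$ is a Feller Markov chain on a compact space. It therefore has an invariant probability measure (i.p.m.) $\mu_\lambda$. Let $\pi^{\epsilon,\lambda}(\alpha)$ be the probability that $\alpha$ is played under $\mu_\lambda$. Our results hold for every choice of i.p.m., so they also describe the expected long-run frequencies of play from every initial state.

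The process with $\lambda=0$ is called *unperturbed*. Let $\Lambda_\alpha$ be the law of $\sum_{s\ge0}\epsilon\nu(1-\epsilon\nu)^s\tilde u^{(s)}$, where the $\tilde u^{(s)}$ are independent with law $m_\alpha$. This is the stationary law of $\rho$ while $\alpha$ is played.

Consider a move $\alpha\to\alpha'$ of player $j$. Start from $x=e_\alpha$ and $\rho\sim\Lambda_\alpha$, let $\alpha'$ be played once, and then run the unperturbed process. Only $\alpha$ and $\alpha'$ can be played. Let $q_\epsilon(\alpha,\alpha')$ be the probability that $\alpha'$ is eventually played forever. It depends on the game only through the laws of $\tilde u_j$ at $\alpha$ and $\alpha'$.

**Proposition 2 (Rare trembles).** *Fix $\epsilon$ and $\nu$. As $\lambda\downarrow0$, $\pi^{\epsilon,\lambda}$ converges to the stationary distribution $\pi^\epsilon$ of an irreducible chain $\hat P$ on $\mathcal A$. Its nonzero off-diagonal entries are*
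$$\hat P(\alpha,\alpha')=\frac{q_\epsilon(\alpha,\alpha')}{n|\mathcal A_j|}\quad\text{for moves }\alpha\to\alpha'\text{ of player }j.$$

*Proof.* See Appendix A. ∎

**Definition 3 (Selection).** APLA *selects* $\mathcal M\subseteq\mathcal A$ if $\lim_{\epsilon\downarrow0}\lim_{\lambda\downarrow0}\pi^{\epsilon,\lambda}(\mathcal M)=1$.

The noise and the aspiration factor stay fixed in these limits.

## 6 Approximation of the Finite-State Markov Process

### 6.1 Background on finite Markov chains

An *$\alpha$-graph* is an acyclic set of moves with exactly one move out of each profile other than its root $\alpha$, and none out of $\alpha$. By [16, Lemma 6.3.1],
$$\pi^\epsilon(\alpha)\ \propto\sum_{\alpha\text{-graphs }g}\ \prod_{(\beta\to\beta')\in g}\hat P(\beta,\beta').\tag{3}$$

### 6.2 Resistance

Fix a move $\alpha\to\alpha'$ of player $j$. Let $U$ and $V$ have the laws of $\phi(\tilde u_j,u_j(\alpha))$ under $m_\alpha$ and $m_{\alpha'}$, respectively. They are the reinforcements of the old and the new action, both at the old aspiration level. For $y\in[0,1]$, define
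$$G(y,p)=\mathbb E\big[V\chi(p(1-y)V)\big]-\mathbb E\big[U\chi(-pyU)\big].$$
If the new action has probability $y$, then its increment, divided by $\epsilon$, has moment generating function
$$M(y,p)=y\,\mathbb Ee^{p(1-y)V}+(1-y)\,\mathbb Ee^{-pyU}=1+p\,y(1-y)\,G(y,p).\tag{4}$$

**Definition 4 (Resistance).** Let $p^*(y)=\min\{p\ge0:G(y,p)\ge0\}$. The resistance of the move is
$$r(\alpha,\alpha')=\int_0^1p^*(y)\,dy.$$

**Lemma 1.** *If $\mathbb EV\ge\mathbb EU$, then $p^*\equiv0$. If $\mathbb EV<\mathbb EU$, the following hold.*

*(a) The function $p^*$ is positive and smooth on $[0,1]$, and $G(y,p^*(y))=0$.*

*(b) If $U$ and $V$ take values in $[c,C]$, $c>0$, then $(\mathbb EU-\mathbb EV)/C^2\le r\le\pi^2/(6c)$.*

*(c) Replacing $U$ by a bounded $U'\ge U$ with $\mathbb P[U'>U]>0$ strictly increases $r$.*

*Proof.* The function $G$ is smooth, $\partial_pG>0$, and $G(y,0)=\mathbb EV-\mathbb EU$. For each $y$ it is positive for large $p$. The first claim follows, and (a) follows from the implicit function theorem.

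For $0\le s\le1$ we have $\chi(s)\le1+s$ and $\chi(-s)\ge1-s$. Thus $G\le\mathbb EV-\mathbb EU+pC^2$ when $0\le pC\le1$, which gives the lower bound in (b). The identity $M(y,p^*)=1$ gives $ye^{p^*(1-y)c}\le1$, and integration gives the upper bound.

Finally, $U\chi(-pyU)$ is strictly increasing in $U$, which proves (c). ∎

### 6.3 One-step transition probabilities

**Theorem 1 (Exact resistances).** *Under Property 1, for every aspiration factor and every move,*
$$\lim_{\epsilon\downarrow0}\epsilon\log q_\epsilon(\alpha,\alpha')=-r(\alpha,\alpha').$$

*Proof.* See Appendix B. ∎

**Remark 1.** Lemma 6(b) of [1] assigns an improving move a probability that is exponentially small in $1/\epsilon$. This cannot hold. With factor (1) and no noise, the probability of the better action is a bounded submartingale started at $\epsilon u_j(\alpha')$, so $q_\epsilon\ge\epsilon u_j(\alpha')$. Lemma 7 of [1] assigns every sacrifice the same exponent $\pi^2/(6h)$. Equation (5) below shows that this is only the leading term as $h\downarrow0$. The next term decides the selection in two-player games.

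### 6.4 Approximation of stochastically stable states

Let $\Phi(\alpha)$ be the least total resistance of an $\alpha$-graph, and put $\mathcal S^*=\arg\min\Phi$. By (3) and Theorem 1,
$$\lim_{\epsilon\downarrow0}\epsilon\log\pi^\epsilon(\alpha)=\min\Phi-\Phi(\alpha).$$
Hence APLA selects $\mathcal S^*$ in every game.

**Lemma 2.** *Suppose that every move leaving $\mathcal M$ has resistance at least $R$. Suppose also that every profile outside $\mathcal M$ has a path to $\mathcal M$ of total resistance less than $R$. Then $\mathcal S^*\subseteq\mathcal M$.*

*Proof.* Take $\beta\notin\mathcal M$ and an optimal $\beta$-graph. Choose a simple path from $\beta$ of resistance less than $R$, stopped at its first point $\alpha\in\mathcal M$. The route from $\alpha$ to $\beta$ in the graph first leaves $\mathcal M$ by some move $\gamma\to\gamma'$.

Delete this move. Give each nonterminal vertex of the chosen path its path move, in place of its old outgoing move if it had one. Every profile now leads to $\gamma$ or to the path. The path leads to $\alpha$, and $\alpha$ leads to $\gamma$ inside $\mathcal M$. The result is a $\gamma$-graph of resistance less than $\Phi(\beta)$. ∎

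## 7 Egalitarian Selection and the Aspiration Action-Functional

Let $d'$ be the smallest positive difference between any two of the numbers $u_i(\alpha)$.

**Theorem 2 (Egalitarian selection).** *Assume Property 1.*

*(a) With the threshold factor, under Property 2 and for every $h\in(0,\underline u)$, APLA selects $\mathcal E$ in every $1$-accessible game.*

*(b) With the exponential factor, for all measurement laws $m_\alpha$, APLA selects $\mathcal E$ in every $k$-accessible game, provided that*
$$\kappa>\frac1{d'}\log\frac{k\pi^2\,\overline u^2}{6\,\underline u\,d'}.$$

*In particular, both conclusions apply to every two-player game.*

*Proof.* (a) Factor (1) is nondecreasing in the measurement, and the noise is additive. Thus free moves have $\mathbb EV\ge\mathbb EU$ and zero resistance.

Consider a sacrifice at level $u$. Every measurement $w$ at the new profile satisfies $w-u\le-(d-\overline\upsilon)$. Property 2 gives $w+\zeta(w-u)<0$, so $V=h$. At the old profile,
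$$U=\begin{cases}u+\upsilon,&\upsilon\ge0,\\ \max\{h,\;u+(1+\zeta)\upsilon\},&\upsilon<0.\end{cases}$$
The resistance is therefore a function $R_h(u)$ of the level alone. It depends neither on the player nor on the size of her loss.

The event $\{\upsilon\ge0\}$ has positive probability. On it, $U$ exceeds $h$ and is strictly increasing in $u$. Off it, $U$ is at least $h$ and nondecreasing in $u$. By Lemma 1, $R_h$ is positive and strictly increasing.

Every move leaving $\mathcal E$ is a sacrifice at a level of at least $v^*$, so its resistance is at least $R_h(v^*)$. By $1$-accessibility, every profile has a path to $\mathcal E$ of resistance less than $R_h(v^*)$. Lemma 2 applies.

(b) For a move with $u=u_j(\alpha)$, both $U$ and $V$ are measurements multiplied by $e^{-\kappa u}$. Hence
$$\mathbb EU-\mathbb EV=e^{-\kappa u}\big(u_j(\alpha)-u_j(\alpha')\big).$$
Free moves have zero resistance. By Lemma 1(b), a sacrifice at level $u$ satisfies
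$$e^{\kappa u}\frac{d'}{\overline u^2}\le r\le e^{\kappa u}\frac{\pi^2}{6\underline u}.$$
Leaving $\mathcal E$ thus costs at least $e^{\kappa v^*}d'/\overline u^2$. Reaching $\mathcal E$ costs at most $ke^{\kappa(v^*-d')}\pi^2/(6\underline u)$, which is smaller by the choice of $\kappa$. Lemma 2 applies again.

The last assertion follows from Proposition 1(a). ∎

Combining Theorem 2 with Proposition 1 gives the following.

**Corollary 1 (Efficiency).** *Take the factors and parameters of Theorem 2.*

*(a) Consider a two-player weakly acyclic game with strict equilibria, or a generic connected game. Either factor selects the set of pure equilibria that maximize $\min_iu_i$ among pure equilibria. No other pure equilibrium is better for all players than a member of this set.*

*(b) Under any noise in the model of Section 2.1, the exponential factor selects the global optima of every identical-interest game. It also selects the max-min profiles of every bottleneck congestion game. On unrelated machines, these are the schedules of optimal makespan.*

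In (b), a job's utility is the reciprocal of its machine's load. In the load-balancing model of [1], this is a thread's running speed divided by its own weight.

For games that are not $1$-accessible, the threshold factor still has a combinatorial description. Let $k(g)$ be the number of sacrifices in a graph $g$, and define the *action-functional*
$$\Psi(g)=\sum_{\text{sacrifices in }g}\frac1{\text{level of the sacrifice}}.$$

**Theorem 3 (Action-functional).** *Consider any game, with the threshold factor, Properties 1 and 2, and no noise. As $h\downarrow0$,*
$$R_h(u)=\frac{\pi^2}{6}\left(\frac1h-\frac{1+o(1)}{u\log(1/h)}\right).\tag{5}$$
*Among all rooted graphs, first minimize $k(g)$ and then maximize $\Psi(g)$. For all sufficiently small $h$, APLA selects the set of roots of the optimal graphs.*

*Proof.* Equation (5) is proved in Appendix C. It gives a graph $g$ the resistance
$$\frac{\pi^2}{6}\left(\frac{k(g)}h-\frac{\Psi(g)+o(1)}{\log(1/h)}\right).$$
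There are finitely many graphs, so the conclusion follows. ∎

The functional proposed in [1] sums reciprocal destination utilities over improving moves and is minimized. The functional $\Psi$ sums reciprocal source utilities over worsening moves and is maximized.

## 8 Three or More Players

### 8.1 A limit on every aspiration factor

Consider the symmetric three-player game of Table 1.

| Number $l$ of other players choosing $A$ | 0 | 1 | 2 |
|---|---|---|---|
| Utility $a_l$ of $A$ | 1 | 1 | 3 |
| Utility $b_l$ of $B$ | 2 | 3 | 1 |

*Table 1: A three-player potential game.*

When $k$ players choose $A$, an exact potential is $\sum_{l<k}(a_l-b_l)$. The pure equilibria are $AAA$ and $BBB$, and both are strict. The first gives every player her largest utility, $3$. The second gives every player $2$.

**Theorem 4 (Impossibility).** *In this game without noise, for every aspiration factor and all $\epsilon,\nu$,*
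$$\pi^\epsilon(AAA)=\pi^\epsilon(ABB)\le\tfrac14.$$
*Thus no factor selects $AAA$, and every factor that selects the set of pure equilibria selects $BBB$.*

*Proof.* Write $q(u,u')$ for the probability $q_\epsilon$ of a move that takes the mover's utility from $u$ to $u'$. Give weight $w_k$ to each profile with $k$ players choosing $A$, where
$$\frac{w_{k+1}}{w_k}=\frac{q(b_k,a_k)}{q(a_k,b_k)}.$$
These weights satisfy detailed balance for $\hat P$, so they are proportional to $\pi^\epsilon$. Moreover,
$$\frac{w_3}{w_1}=\frac{q(3,1)}{q(1,3)}\cdot\frac{q(1,3)}{q(3,1)}=1.$$
There are three profiles with $k=1$, and none is an equilibrium. ∎

### 8.2 Common interests and the order of limits

A game has *strict common interests* if some profile $\alpha^*$ satisfies $u_i(\alpha^*)>u_i(\alpha)$ for all $i$ and all $\alpha\ne\alpha^*$. Such a game need not be weakly acyclic.

An example is the three-player Stag Hunt. Action $B$ always pays $2$. Action $A$ pays $3$ if everyone chooses it, and $1$ otherwise. There is a $BBB$-graph with one sacrifice. An $AAA$-graph needs two on its route from $BBB$, and a graph with any other root needs one out of each equilibrium. By Theorem 3, the threshold factor with small $h$ selects the inefficient profile $BBB$.

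This failure comes from letting trembles vanish first, which makes players move one at a time. When trembles are more frequent, the players can reinforce a joint move that satisfies all of them. Its cost stays bounded as $h\downarrow0$, while leaving $\alpha^*$ still has a cost of order $1/h$.

**Theorem 5 (Payoff dominance).** *Consider a strict common-interest game with any number of players. Use the threshold factor, under Properties 1 and 2. There is $h_0>0$ such that, for every $h\in(0,h_0)$ and every $\lambda(\epsilon)$ with $0<\lambda(\epsilon)\le\nu(\epsilon)$ and $\epsilon\log\lambda(\epsilon)\to0$,*
$$\lim_{\epsilon\downarrow0}\pi^{\epsilon,\lambda(\epsilon)}(\alpha^*)=1.$$

*Proof.* See Appendix D. ∎

For example, one may take $\lambda=\nu=\epsilon$. In the three-player Stag Hunt, the same algorithm then concentrates on $AAA$.

## 9 Conclusions

Aspiration makes the stability of an outcome depend on the utility levels at that outcome. With rare trembles, this yields egalitarian selection in all two-player games and in large many-player classes. No aspiration factor extends efficient selection to all weakly acyclic games in that regime. More frequent trembles permit joint moves, and these give payoff dominance under strict common interests.

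The results concern long-run frequencies, and transitions between equilibria can take time exponential in $1/\epsilon$. Selection in general games with frequent trembles remains open.

## Appendix A. Proof of Proposition 2

Let $P$ be the unperturbed kernel and put $\vartheta=1-\epsilon\underline\phi$. After $t$ consecutive plays of $\alpha$, we have $1-x_{i\alpha_i}\le\vartheta^t$ for every $i$. Two facts follow.

- Each run of identical profiles lasts forever with conditional probability at least $\prod_{t\ge1}(1-\vartheta^t)^n>0$. In particular, $q_\epsilon>0$ for every move.
- A run that has lasted $t$ periods ever ends with conditional probability at most $n\vartheta^t/(1-\vartheta)$.

Hence the time of the last change of profile is tight, uniformly in the initial state.

After a long run of $\alpha$, the process agrees with high probability with the process in which $\alpha$ is imposed forever. That process converges in law to $\delta_{e_\alpha}\otimes\Lambda_\alpha$, uniformly in its initial state. Thus, for continuous $f$, $P^tf$ converges uniformly to
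$$\Pi f(z)=\sum_\alpha\mathbb P_z[\alpha\text{ is eventually played forever}]\int f(e_\alpha,\rho)\,\Lambda_\alpha(d\rho).$$
Since $P$ is Feller, $\Pi f$ is continuous.

Write the perturbed kernel as $(1-\theta)P+\theta Q_\lambda$, where $\theta=1-(1-\lambda)^n$ and $Q_\lambda$ is conditioned on at least one tremble. As $\lambda\downarrow0$, $Q_\lambda$ converges in operator norm to the Feller kernel $Q$ in which exactly one uniformly chosen player trembles. Iterating the invariance equation gives
$$\mu_\lambda=\mu_\lambda Q_\lambda\sum_{t\ge0}\theta(1-\theta)^tP^t.$$
Every weak limit point $\mu$ therefore satisfies $\mu=\mu Q\Pi$. It follows that $\mu=\sum_\alpha\pi(\alpha)\,\delta_{e_\alpha}\otimes\Lambda_\alpha$ with $\pi=\pi\hat P$. Since $q_\epsilon>0$, the chain $\hat P$ is irreducible and $\pi$ is unique. ∎

## Appendix B. Proof of Theorem 1

Let the tremble occur at time $0$. Write $y_t$ for the probability that $j$ assigns to $\alpha'_j$, and $\rho_t$ for her aspiration level. Put $\Delta_t=y_{t+1}-y_t$ and $u=u_j(\alpha)$. Let $G_\rho$ and $M_\rho$ be defined as $G$ and $M$, with aspiration level $\rho$ in place of $u$. They are jointly continuous in $(y,p,\rho)$.

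For martingale differences $|\xi_s|\le\overline u$ and a fixed $t$, Azuma's inequality gives
$$\mathbb P\Big[\Big|\sum_{s\le t}\epsilon\nu(1-\epsilon\nu)^{t-s}\xi_s\Big|>\eta\Big]\le2\exp\Big(-\frac{\eta^2}{2\overline u^2\epsilon\nu}\Big).\tag{6}$$
We represent the initial aspiration level by plays of $\alpha$ at all negative times.

Fix $\delta\in(0,1/4)$. The constants below may depend on $\delta$ but not on $\epsilon$.

### B.1 Upper bound

There is nothing to prove if $r=0$. Otherwise put $p=(1-\delta)p^*$ and $\psi(y)=\int_0^yp$. By Lemma 1 and compactness, there are $\eta,c>0$ such that
$$p(y)\,G_\rho(y,p(y))\le-c\qquad\text{for }y\in[0,1],\ |\rho-u|\le\eta.$$
Let $\tau_y$ be the first time that $y_t>1-\delta$, and let $\tau_\rho$ be the first time that $|\rho_t-u|>\eta$. Let $N_t$ count the plays of $\alpha'$ in periods $1,\dots,t$.

By Taylor's formula, $(\psi(y_{t+1})-\psi(y_t))/\epsilon$ differs from $p(y_t)\Delta_t/\epsilon$ by $O(\epsilon)$ if $\alpha'$ is played, and by $O(\epsilon y_t^2)$ otherwise. For $\gamma\in(0,1)$, put $W_t=\exp(\psi(y_t)/\epsilon+\gamma N_t)$. For $t<\tau_y\wedge\tau_\rho$, (4) gives
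$$\mathbb E[W_{t+1}/W_t\mid\mathcal F_t]\le M_{\rho_t}(y_t,p(y_t))+Cy_t(\gamma+\epsilon)\le1-c\delta y_t+Cy_t(\gamma+\epsilon),$$
where $C$ does not depend on $\gamma$. Fix $\gamma<c\delta/(2C)$. For small $\epsilon$, the process $W$ stopped at $\tau_y\wedge\tau_\rho$ is a supermartingale. Also $W_0=O(1)$, since $y_0\le\epsilon\overline\phi$.

Put $L=\lceil r/(\gamma\epsilon)\rceil$ and $T=L\lceil\epsilon^{-3}\rceil$. If $\alpha'$ is eventually played forever, then $\tau_y<\infty$ and one of four events occurs.

1. *$\tau_y<\infty$ and $\tau_y\le\tau_\rho$.* By the maximal inequality, this has probability $O(e^{-\psi(1-\delta)/\epsilon})$.

2. *$\tau_\rho<\tau_y$ and $N_{\tau_\rho}\ge L$.* By the same inequality, this has probability $O(e^{-r/\epsilon})$.

3. *$\tau_\rho\le T$ and $N_{\tau_\rho}<L$.* Up to time $\tau_\rho$, the mean utilities of the plays of $\alpha'$ shift the aspiration level by at most $\epsilon\nu L\overline u=O(\nu)$. The noise must therefore contribute more than $\eta/2$ at some time up to $T$. By (6), this has probability at most $2(T+1)e^{-c'/(\epsilon\nu)}$ for some $c'>0$.

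4. *$N_T<L$ and $\alpha'$ is played after time $T$.* Then one of the first $L$ gaps between successive plays of $\alpha'$ is finite and longer than $\lceil\epsilon^{-3}\rceil$. During a gap, $y_t$ is multiplied by at most $1-\epsilon\underline\phi$ in each period. The probability is thus at most $Le^{-\underline\phi/\epsilon^2}/(\epsilon\underline\phi)$.

Since $\nu\to0$, the last two bounds are $o(e^{-r/\epsilon})$. Hence $\limsup\epsilon\log q_\epsilon\le-\psi(1-\delta)$, and the right side tends to $-r$ as $\delta\downarrow0$.

### B.2 Lower bound

Now put $p=p^*+\delta$ and $\psi(y)=\int_0^yp$. Choose $\eta,c>0$ such that $G_\rho(y,p(y))\ge c$ for $y\in[0,1]$ and $|\rho-u|\le\eta$.

By (6), $|\rho_0-u|\le\eta/2$ with probability tending to one. We work on this event. The first two stages below last $O(1/\epsilon)$ periods. During them $\rho_t$ moves by $O(\nu)$, so it stays within $\eta$ of $u$.

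*Stage 1.* Require $\alpha'$ to be played until $y_t\ge\delta$. After $t$ consecutive plays, its probability is at least $1-e^{-\epsilon\underline\phi t}$. At most $\lceil2\delta/(\epsilon\underline\phi)\rceil$ plays are needed. For small $\epsilon$, this stage has probability at least
$$\exp\Big(-\frac1{\epsilon\underline\phi}\int_0^{3\delta}J(s)\,ds\Big).$$

*Stage 2.* Define a law $\mathbb Q$ by giving each step the density $e^{p(y_t)\Delta_t/\epsilon}/M_{\rho_t}(y_t,p(y_t))$. Since $M_\rho$ is convex in $p$ and equals $1$ at $p=0$,
$$\mathbb E^{\mathbb Q}[\Delta_t/\epsilon\mid\mathcal F_t]=\frac{\partial_pM_{\rho_t}}{M_{\rho_t}}\ge\frac{M_{\rho_t}-1}{pM_{\rho_t}}=\frac{y_t(1-y_t)G_{\rho_t}}{M_{\rho_t}}\ge c'>0$$
while $y_t\in[\delta/2,1-\delta)$. Stop on leaving this interval, or after $\lceil2/(c'\epsilon)\rceil$ steps.

The martingale part of the stopped process has variance $O(\epsilon)$. By Doob's inequality, it stays below $\delta/2$ in absolute value with $\mathbb Q$-probability tending to one. On that event, the drift forces an exit through $1-\delta$.

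Since $M_{\rho_t}\ge1$, Taylor's formula gives, on these paths,
$$\frac{d\mathbb P}{d\mathbb Q}\ge\exp\Big(-\frac1\epsilon\sum_tp(y_t)\Delta_t\Big)\ge\exp\Big(-\frac{\psi(1)+O(\epsilon)}\epsilon\Big).$$
Thus this stage has probability at least a constant times $e^{-(r+\delta)/\epsilon}$.

*Stage 3.* From $y_t\ge1-\delta$, require $\alpha'$ to be played forever. Whatever the aspiration level does, this has probability at least
$$\prod_{t\ge0}\big(1-\delta(1-\epsilon\underline\phi)^t\big)\ge e^{-2\delta/(\epsilon\underline\phi)}.$$

Multiply the three bounds, let $\epsilon\downarrow0$, and then let $\delta\downarrow0$. This gives $\liminf\epsilon\log q_\epsilon\ge-r$. ∎

## Appendix C. Proof of Equation (5)

Here $U=u$ and $V=h$. Put $s(y)=hp^*(y)$ and $\ell=\log(1/h)$. The equation $M=1$ can be written as
$$s(y)=\frac{\log(1/y)}{1-y}-D(y),\qquad D(y)=-\frac{\log\big(1-(1-y)e^{-s(y)yu/h}\big)}{1-y}.\tag{7}$$
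Hence $hR_h(u)=\pi^2/6-\int_0^1D$. By convexity, $0\le D(y)\le J(s(y)yu/h)$.

For $\sigma>0$, we have $s(y)>\sigma$ exactly when $G(y,\sigma/h)<0$, that is, when
$$\frac{e^{\sigma(1-y)}-1}{1-y}<\frac{1-e^{-\sigma yu/h}}y.$$
The left side is at most $e^\sigma-1$, and the right side decreases in $y$. For small $h$, it follows that $s(y)>1/2$ for all $y$, and that $s(y)>\ell/4$ for $y\le\sqrt h$.

The range $y>\sqrt h$ therefore contributes at most $J(u/(2\sqrt h))=o(h/\ell)$ to $\int D$.

On the remaining range, substitute $y=hz/\ell$. Then $D\le J(zu/4)$, which is integrable in $z$. For fixed $z$, this bound and (7) give $s/\ell\to1$, so $D\to J(zu)$. Dominated convergence yields
$$\int_0^1D(y)\,dy=(1+o(1))\,\frac h\ell\cdot\frac{\pi^2}{6u},$$
which proves (5). ∎

## Appendix D. Proof of Theorem 5

Write $u_i^*=u_i(\alpha^*)$ and $y_i=1-x_{i\alpha_i^*}$. Put $\omega=\mathbb P[\upsilon_i\ge0]>0$ and $c_0=\omega\underline u/4$. Choose $\eta\in(0,\overline u)$ with $\zeta\eta\le\underline u/2$ and $\zeta(d-\overline\upsilon-\eta)\ge\overline u$. Then:

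- **(F1)** If $\alpha^*$ is played, $\upsilon_i\ge0$ and $\rho_i\le u_i^*+\eta$, then player $i$'s factor is at least $\underline u/2$.
- **(F2)** If another profile is played and $\rho_i\ge u_i^*-\eta$, then her factor equals $h$.

Fix $\delta>0$ with $\delta\le\omega/16$ and $2n\delta\overline u\le\eta/4$. In particular $2n\delta\le1/2$. Let
$$\mathcal B=\{z:\ y_i\le\delta/2\text{ and }|\rho_i-u_i^*|\le\eta/2\text{ for all }i\}.$$
Put $C_0=\log(4\overline u/\eta)$ and $C_1=n\pi^2/(6c_0)+2nC_0+1$. None of these constants depends on $h$. Take
$$h<h_0=\min\Big\{\frac{\underline u\delta}4,\ \frac{c_0}2,\ \frac{\delta}{2(C_1+1)}\Big\}.$$

Let $\bar m_i(s)$ be the conditional mean of $\tilde u_i(s)$ given the past. Then
$$\rho_i(t)-u_i^*=(1-\epsilon\nu)^t(\rho_i(0)-u_i^*)+\sum_{s=1}^t\epsilon\nu(1-\epsilon\nu)^{t-s}(\bar m_i(s)-u_i^*)+S_i(t),\tag{8}$$
where $S_i(t)$ obeys (6). Put $T_1=\lceil C_0/(\epsilon\nu)\rceil$. At time $T_1$, the first term of (8) has absolute value at most $\eta/4$.

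### D.1 Reaching $\mathcal B$

Start anywhere and wait $T_1$ periods. The middle term of (8) is nonpositive. Hence, with probability tending to one uniformly in the initial state, $\rho_i\le u_i^*+\eta/2$ for all $i$.

From such a state, consider the path on which $\alpha^*$ is played in each of the next $T_1$ periods. Condition on the noise in these periods. By (6) and the strong law of large numbers, there is a constant $t_0$ such that, for small $\epsilon$, the following hold for all $i$ with probability at least $1/2$.

- The discounted noise sums in (6) have absolute value at most $\eta/4$ for all $t\le T_1$.
- For $t_0\le t\le T_1$, at least $\omega t/2$ of the first $t$ noise values are nonnegative.

Along this path, $\rho_i\le u_i^*+\eta$ throughout, and $|\rho_i-u_i^*|\le\eta/2$ at the end. By (F1), $y_i(t)\le e^{-\epsilon c_0t}$ for $t\ge t_0$. Since $\epsilon T_1\to\infty$, the path ends in $\mathcal B$. Also $1-y_i(t)\ge\epsilon h$ for all $t\ge1$.

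The first play of $\alpha^*$ has probability at least $\lambda^n/|\mathcal A|$. Given such noise, the whole path therefore has probability at least
$$\frac{\lambda^n}{|\mathcal A|}\,(1-\lambda)^{nT_1}\,(\epsilon h)^{nt_0}\exp\Big(-\frac{n\pi^2}{6c_0\epsilon}\Big).$$
Now use $\lambda\le\nu$ and $\epsilon\log\lambda\to0$. For small $\epsilon$, the set $\mathcal B$ is reached within $2T_1$ periods with probability at least $e^{-C_1/\epsilon}$, from every state. The same two conditions give $\epsilon\log T_1\to0$.

Put $T=\lceil e^{(C_1+1)/\epsilon}\rceil$. The expected hitting time of $\mathcal B$ is at most $2T_1e^{C_1/\epsilon}=o(T)$, uniformly in the initial state.

### D.2 Staying near $\alpha^*$

Start in $\mathcal B$, with $\epsilon$ so small that $\lambda\le\delta/2$. Let $\tau$ be the first time that some $y_i\ge\delta$ or some $|\rho_i-u_i^*|>\eta$.

Before $\tau$, the profile $\alpha^*$ is played with conditional probability at least $1-2n\delta\ge1/2$. By (F1) and (F2), the increment $\Delta$ of $y_i$ has two properties.

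- It is positive with probability at most $y_i+\lambda$, and is then at most $\epsilon h$.
- It is at most $-\epsilon\underline uy_i/2$ with probability at least $\omega/2$.

For $y_i\in[\delta/2,\delta)$, these give
$$\mathbb E[e^{\Delta/(\epsilon h)}\mid\mathcal F_t]-1\le(e-1)(y_i+\lambda)-\frac\omega2\big(1-e^{-\underline uy_i/(2h)}\big)\le3\delta-\frac\omega4<0.$$
Each excursion of $y_i$ above $\delta/2$ starts at no more than $\delta/2+\epsilon h$. By the maximal inequality, it reaches $\delta$ by time $\tau$ with probability at most $e^{1-\delta/(2\epsilon h)}$.

Up to time $\tau$, the first two terms of (8) are bounded in absolute value by $\eta/2$ and $\eta/4$. An exit through $\rho_i$ therefore requires $|S_i(t)|>\eta/4$. Altogether, for some $c>0$,
$$\mathbb P[\tau\le T]\le n(T+1)\big(e^{1-\delta/(2\epsilon h)}+2e^{-c/(\epsilon\nu)}\big)\to0,$$
by the choice of $h$ and Property 1.

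The two properties of $\Delta$ also give $\mathbb E[\Delta\mid\mathcal F_t]\le\epsilon h\lambda-\epsilon c_0y_i/2$ before $\tau$. Summing over time,
$$\mathbb E\sum_{t<\tau\wedge T}y_i(t)\le\frac2{c_0}\Big(\frac1\epsilon+h\lambda T\Big)=o(T).$$
A profile other than $\alpha^*$ is played with conditional probability at most $\sum_i(y_i+\lambda)$. Together with D.1, this shows that the expected number of such plays in the first $T$ periods is $o(T)$, uniformly in the initial state. Integrating against any i.p.m. proves the theorem. ∎

## References

[1] G. C. Chasparis. Aspiration-based perturbed learning automata in weakly-acyclic games with noisy utility measurements. arXiv:2511.18418, 2025 (revised August 2026).

[2] G. C. Chasparis. Aspiration-based perturbed learning automata. arXiv:1803.02751, 2018.

[3] G. C. Chasparis. Stochastic stability of perturbed learning automata in positive-utility games. *IEEE Trans. Automat. Control* 64, 2019.

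[4] G. C. Chasparis, A. Arapostathis, J. S. Shamma. Aspiration learning in coordination games. *SIAM J. Control Optim.* 51, 2013.

[5] R. Karandikar, D. Mookherjee, D. Ray, F. Vega-Redondo. Evolving aspirations and cooperation. *J. Econom. Theory* 80, 1998.

[6] B. S. R. Pradelski, H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games Econom. Behav.* 75, 2012.

[7] J. R. Marden, H. P. Young, L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.* 52, 2014.

[8] C. Ramesh, M. Schmitt, J. Lygeros. Distributed learning in the presence of disturbances. arXiv:1603.09258, 2016.

[9] J. Taupin, X. Leturc, C. J. Le Martret. Improved trial and error learning for random games. arXiv:2509.18955, 2025.

[10] B. Yongacoglu, G. Arslan, S. Yüksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. arXiv:1903.05812, 2019.

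[11] S. T. Kiremitci, A. S. Donmez, M. O. Sayin. Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830, 2026.

[12] R. Yang, M. Wu. Learning with episodic hypothesis testing in general games: a framework for equilibrium selection. arXiv:2507.23149, 2025.

[13] J. Bergin, B. L. Lipman. Evolution with state-dependent mutations. *Econometrica* 64, 1996.

[14] V. A. Volkonskii. Asymptotic properties of the behavior of simple automata in a game (in Russian). *Problemy Peredachi Informatsii* 1, 1965.

[15] M. F. Norman. *Markov Processes and Learning Models.* Academic Press, 1972.

[16] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.

[17] G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Rev. Econom. Stud.* 67, 2000.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

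[19] M. Bowling, M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence* 136, 2002.

[20] T. Johnston, M. Savery, A. Scott, B. Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.

[21] A. Mamageishvili, P. Penna. Tighter bounds on the inefficiency ratio of stable equilibria in load balancing games. arXiv:1512.03484, 2015.

[22] C. H. Papadimitriou. On selecting a satisfying truth assignment. *Proc. FOCS*, 1991.

[23] T. Harks, M. Klimm, R. H. Möhring. Strong equilibria in games with the lexicographical improvement property. *Internat. J. Game Theory* 42, 2013.
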